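# Heterogeneous Platform Entry Is Hard to Optimize: Nearly Tight Bounds for a Single Seller

Claude

*Autonomous unpublished manuscript*

## Abstract

A marketplace that imitates its sellers must decide how long to wait before copying each successful product. In the single-seller Stackelberg model of Seo, Wang, and Parkes, the known algorithm for choosing these delays enumerates exponentially many regions. We ask how far it can be improved when the discount factors are fixed.

For every pair of discount factors, the problem is NP-hard. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time subexponential in the number of products. A $(1-\varepsilon)$-optimal policy can nevertheless be found in time $(N/\varepsilon)^{O(\log(1/\varepsilon))}$, where $N$ is the input length.

When the platform is more patient than the seller, this is nearly the best possible. There is no fully polynomial approximation scheme unless FPT = W[1], and under ETH the exponent can be reduced by at most a factor of order $\log\log(1/\varepsilon)$.

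## 1 Introduction

Platforms often compete with the businesses they host. Amazon tends to enter product spaces where third parties have already found demand [2], and app developers redirect their effort when entry looks likely [3]. A platform that copies too early may therefore be left with little to copy.

Seo, Wang, and Parkes [1] model this tension as a Stackelberg game. The platform announces entry delays, and a seller explores $M$ products by a Gittins-index policy. The authors optimize three kinds of policy: one global delay, a global delay with a transaction fee, and *heterogeneous entry*, with a separate delay for each product. Heterogeneous entry earns the most in both of their single-seller comparison markets. It is also the only case in which their algorithm examines exponentially many regions.

This leaves two questions: *Is the exponential search necessary? If it is, how quickly can a platform come close to its optimal revenue?*

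***Our Contributions.*** Fix rational discount factors $\delta\in(0,1)$ for the seller and $\beta\in(0,1)$ for the platform. Let $N$ be the binary length of the market description. Constants in asymptotic notation may depend on $\beta$ and $\delta$.

**Theorem 1.**

(a) *For all $\beta,\delta$, finding an optimal heterogeneous entry policy is NP-hard. Under ETH it cannot be done in time $2^{o(M)}\mathrm{poly}(N)$. Both claims hold even for markets that have an optimal policy with all delays in $\{1,2,3\}$.*

(b) *If $\beta>\delta$, there is no fully polynomial-time approximation scheme (FPTAS) unless FPT = W[1]. If $\beta>\delta$ and ETH holds, no algorithm finds a $(1-\varepsilon)$-optimal policy in time*
$$(N/\varepsilon)^{o(\log(1/\varepsilon)/\log\log(1/\varepsilon))}.$$

**Theorem 2.** *For all $\beta,\delta$ and $\varepsilon\in(0,1/2]$, a $(1-\varepsilon)$-optimal heterogeneous entry policy can be found deterministically in time $(N/\varepsilon)^{O(\log(1/\varepsilon))}$.*

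Both theorems cover the values $\delta=0.9$ and $\beta=0.95$ used in the single-seller experiments of [1]. A region in [1] is determined by the relative order of $2M+1$ numbers, so there are $2^{O(M\log M)}$ regions. Theorem 1(a) shows that, under ETH, no exact method saves more than the logarithm in this exponent.

The simpler policies offer no way around the difficulty. When $\beta>\delta$, global entry with a fee can earn an arbitrarily small fraction of the heterogeneous optimum (Proposition 4).

### 1.1 Related Work

***Platform Entry.*** The model and the seller's best response come from [1], which builds on Gittins [4] and Weitzman [5]. We know of no earlier hardness result or approximation scheme for the platform's problem in this model.

***Contracts and Prices for Search.*** Hoefer, Schecker, and Schewior [6] and Ezra, Feldman, and Schlesinger [7] study payments to an agent who opens Pandora's boxes. Optimal contracts are computable in polynomial time when each box has two prizes, one of them worthless [6].

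Chawla, Christou, Dang, and Huang [8] study prices for opening boxes. They characterize optimal prices for two-point distributions and give an $N^{\mathrm{poly}(1/\varepsilon)}$ approximation scheme for finite supports. Bowers et al. [9] give approximation schemes for related pricing and delegation problems. Entry delays differ from payments because they also change how long the seller is occupied. Our lower bounds hold although every product has at most two outcomes.

***Techniques.*** Encoding a hard problem in the low-order terms of a revenue function is familiar from pricing [10] and delegation [11], where the reductions start from number partitioning. We encode general binary constraints, which lets us apply the lower bound of Marx [12] in the form given by Karthik C. S., Marx, Pilipczuk, and Souza [13]. Our dynamic program resembles those for large tasks in unsplittable flow [14].

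## 2 A Single-Seller Model with Heterogeneous Entry

### 2.1 The Market

Product $j$ costs $c_j\ge0$ to explore. With probability $p_j\in(0,1]$ it is good and pays $r_j$ per period. Otherwise it is bad and pays $b_j$ per period, where $0\le b_j<r_j$. All parameters are rational. The seller offers one product per period.

The platform commits to positive integer delays $\mathbf T=(T_1,\dots,T_M)$. It enters a good product $j$ exactly $T_j$ periods after exploration and keeps the reward from then on.

### 2.2 The Seller's Response

Write $A_T=1+\delta+\dots+\delta^{T-1}$. The index $G_j(T)$ is the unique root $g$ of
$$c_j=p_jA_T(r_j-g)+(1-p_j)\max\{b_j-g,\ A_\infty(b_j-g)\}.\tag{1}$$
This is the larger of the two nontrivial stopping-rule indices in [1, Appendix B.1]; we do not truncate it at zero. The root is at most $r_j$, so it is nondecreasing in $T$. If $p_j=1$, then $G_j(T)=r_j-c_j/A_T$.

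By [1, Proposition 2.1], the Gittins-index policy is optimal for the seller. She explores products in decreasing order of $G_j(T_j)$ and sells each good product until entry. She stops exploring when the next index is below zero or below a bad reward that she has seen. We break ties between products by product number, and we let an indifferent seller explore.

### 2.3 The Platform's Revenue

Write $i\prec j$ if $i$ precedes $j$ in the seller's order. Say that such an $i$ *blocks* $j$ if $b_i>G_j(T_j)$. A product with nonnegative index is explored exactly when all its blockers are good. By independence, the platform's revenue multiplied by $1-\beta$ is $U(\mathbf T)=\sum_j u_j(\mathbf T)$, where
$$u_j(\mathbf T)=\mathbf 1[G_j(T_j)\ge0]\;p_jr_j\beta^{T_j}\prod_{i\prec j}\Big(p_i\beta^{T_i}+(1-p_i)\beta\,\mathbf 1[i\text{ does not block }j]\Big).\tag{2}$$
We call $u_j$ the *contribution* of $j$, and set $\mathrm{OPT}=\sup_{\mathbf T}U(\mathbf T)$.

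**Lemma 3.** *Lowering $T_i$ does not decrease $u_j$ for any $j\neq i$.*

*Proof.* Either $i$ stays ahead of $j$ and its factor in (2) grows, or $i$ ends up behind $j$ and its factor is 1. Nothing else in $u_j$ depends on $T_i$. ∎

### 2.4 An Illustration of Global Entry

A global policy uses one delay $T$ and may also collect a fraction $\alpha\in[0,1]$ of the seller's sales. The following is proved in Appendix A.

**Proposition 4.** *Let $\beta>\delta$ and $\varepsilon>0$. There is a market with two deterministic products in which every global policy $(T,\alpha)$ earns at most $\varepsilon\,\mathrm{OPT}$.*

## 3 Hardness of Finding the Optimal Platform Policy

### 3.1 From Constraints to Markets

A *2-CSP* has variables $x\in[m]$ with domain $[n]$ and constraints $C\in[k]$. Each constraint is a nonempty list of allowed value pairs for two distinct variables. Variable $x$ occurs in $\deg(x)\ge1$ constraints, so $m\le 2k$.

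**Proposition 5.** *From a 2-CSP one can construct, in time $\mathrm{poly}(k,n)$, a market with $O(kn^2)$ products and rationals $\tau>0$ and $\varepsilon_0\in(0,1)$ such that:*

1. *if the 2-CSP is satisfiable, then $\mathrm{OPT}\ge\tau$;*
2. *from any $\mathbf T$ with $U(\mathbf T)\ge(1-\varepsilon_0)\tau$, a satisfying assignment can be read off.*

*The construction has two versions. Version A works for all $\beta,\delta$, and its optimal delays lie in $\{1,2,3\}$. Version B works for $\beta>\delta$ and has $1/\varepsilon_0\le2^{O(k)}n^{O(1)}$.*

The platform will choose which products to move to the front of the seller's order by granting them longer delays. Each such move postpones a valuable product at the very end, and this trade-off fixes how many products are moved. Small differences between the products then decide which ones are moved.

*Proof.* There are five steps:

1. Construct the market.
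2. Reduce the platform's decision to the choice of a set.
3. Determine the size of a near-optimal set.
4. Expand the revenue to first order.
5. Read off an assignment.

Let $\Gamma=2^kn$. Call a positive quantity *moderate* if it and its reciprocal are at most $\Gamma^{O(1)}$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide moderate factors that do not depend on the parameter $\sigma$.

We take $\sigma$ to be a sufficiently large constant power of $1/\Gamma$. Then each of the finitely many comparisons below of the form $\tilde O(\sigma^{e+1})<\tilde\Omega(\sigma^e)$ holds.

***Step 1 (The Market).*** Put $K=2k$ and $r=3/2$. For $t\in\{2,3\}$, let
$$\rho_t=\frac{r\beta^t}{1-\beta^t},\qquad \lambda_t=\beta^{1-t}-1.$$
Define
$$\pi=\frac{\rho_3}{\beta\,(2+\rho_2+\rho_2\beta^{2m}/3)},\qquad \theta=2\pi\rho_2\beta^{3K+2m+1},\qquad J=\theta\beta^{-2K-m},$$
and put $\theta_2=\theta/2$ and $\theta_3=2\theta/3$. Since $\rho_3<\beta\rho_2$, we have $\pi<1$. Define the *weights*
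$$w_i=r\beta^{3i}\quad(i\in[K]),\qquad v_x=r\pi\beta^{3K+1+2x}\quad(x\in[m]).$$
All these quantities are moderate. So are the gaps between distinct $w_i$ and between distinct $v_x$.

*Items.* Most products are *items*, of two kinds.

- For each constraint $C$, its $a$-th allowed pair, and each of its two variables $x$, there is a *pair item* $j$. We record $C_j=C$, $a_j=a$, $x_j=x$, and the value $f_j$ that the pair gives to $x$. Its *target delay* is $t_j=3$.
- For each variable $x$ and value $z$, there is a *probe* $(x,z)$. Its target delay is $t_j=2$.

There are four other products: a *divider*, a *barrier*, a *jackpot*, and a *flagship*.

*Levels and bad rewards.* List the pair items in lexicographic order of $(C_j,a_j)$, then the divider, then the probes in lexicographic order, and finally the barrier. Give these products equally spaced, decreasing *levels* $h_j<1$, ending with $1-\sigma^9$ for the barrier.

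The bad reward of a pair item $j$ lies halfway between the level of probe $(x_j,f_j)$ and the next level. The bad reward of every probe is $1-\sigma^9$.

*Item parameters.* Let $\bar w_C=(w_{2C-1}+w_{2C})/2$. Attach an affine function of $w$ to each item. For a probe $j=(x,z)$, take
$$\ell_j(w)=w^2-(w-v_x)^2+\sigma^3\deg(x)\,z.$$
For a pair item $j$ of constraint $C$, take
$$\ell_j(w)=\sigma\big[w^2-(w-w_{2C-1})(w-w_{2C})\big]+\sigma^2a_j(w-\bar w_C)-\sigma^3f_j.$$
Write $\sigma^4\ell_j(w)=Y_jw-Z_j$. Then $Z_j>0$. Set
$$\kappa_j=\begin{cases}\lambda_2\theta_2&\text{for a probe},\\[2pt] \lambda_3\theta_3+\beta^{-2}\sum_{x>x_j}v_x&\text{for a pair item}.\end{cases}$$
With $t=t_j$, define
$$q_j=Z_j/\kappa_j,\qquad y_j=Y_j-\lambda_t\rho_tq_j/r,$$
$$p_j=1-q_j,\qquad r_j=r(1+y_j)/p_j,\qquad c_j=p_jA_t(r_j-h_j)-q_j(h_j-b_j).$$
All $q_j$ and $|y_j|$ are $\tilde O(\sigma^4)$, and $q_j=\tilde\Theta(\sigma^5)$ for pair items. In particular, $b_j<1<r_j<2$ and $c_j>0$.

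By (1), $G_j(t_j)=h_j$, and
$$G_j(T)=r-(r-1)A_{t_j}/A_T+\tilde O(\sigma^4).$$
Put $g_0=(3-A_3)/4\in(0,1/2)$. It follows that
$$g_0<G_j(T)<1-\sigma^9\ \text{ for }T<t_j,\qquad G_j(T)>1\ \text{ for }T>t_j.\tag{3}$$

*Divider and barrier.* Their success probabilities are $p=\pi$ and $p=\sigma^8$, respectively. Each has good reward 2, bad reward equal to its level $h$, and cost $p(2-h)$. By (1),
$$G(1)=h,\qquad G(2)=h+\frac{p\delta(2-h)}{1+p\delta}\ge h+\frac{p\delta}{2}>1.\tag{4}$$

*Jackpot.* The jackpot and the flagship have success probability 1 and bad reward 0. The jackpot has a designated delay $t_0$ and a reward $R$, related by
$$R\beta^{t_0}\prod_{i\ne\text{jackpot}}(p_i\beta)=\beta J.\tag{5}$$

- **Version A.** Take $t_0=1$ and cost $R-g_0/2$. The index at delay 1 is $g_0/2$. Since $R\ge J\sigma^{-8}$, the index at any longer delay is at least $\delta R/(1+\delta)>1$.
- **Version B.** Take the least $t_0\ge2$ with $R\delta^{t_0-1}<g_0$, and cost $R(A_{t_0-1}+A_{t_0})/2$. By (5), $R\delta^{t_0}$ is proportional to $(\delta/\beta)^{t_0}$. Since $\beta>\delta$, the delay $t_0$ exists and is polynomial in $k$ and $n$. The index is negative for $T<t_0$. For $T\ge t_0$ it is positive and at most $R(1-A_{t_0-1}/A_\infty)=R\delta^{t_0-1}<g_0$.

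*Flagship.* Let $W=2M+R$ in Version A and $W=2M+J$ in Version B. The flagship has reward $R_0=W/(\beta(1-\beta))$ and cost $R_0-1$. Its index at delay 1 is 1.

There are $M\le2kn^2+mn+4$ products, and all parameters have polynomial length.

***Step 2 (Policies as Sets).*** Suppose the jackpot's index lies in $[0,g_0)$. Then it comes last, and every product that can be bad blocks it. By (2) and (5), it contributes at most
$$\beta J\prod_{i\neq\text{jackpot}}\beta^{T_i-1},\tag{6}$$
with equality when its delay is $t_0$.

In Version B the jackpot therefore never contributes more than $J$. In both versions, the products other than the flagship contribute at most $W$ in total.

Call $\mathbf T$ *regular* if the flagship has delay 1 and comes first. If $\mathbf T$ is not regular, then
$$U(\mathbf T)\le\beta^2R_0+W=\beta R_0.$$

If $\mathbf T$ is regular, no index exceeds 1. By (3) and (4), the divider and barrier have delay 1, and every item has $T_j\le t_j$. In Version A the jackpot also has delay 1.

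Call an item *promoted* if $T_j=t_j$. Let $S$ be the set of promoted items, consisting of $s_1$ pair items and $s_2$ probes. The seller's order is

> flagship, promoted pair items, divider, promoted probes, barrier, other items, jackpot.

The barrier blocks the unpromoted items, so it and they contribute at most $2M\sigma^8$ together. The total contribution of the promoted items and the divider depends only on $S$; call it $\beta F(S)$. Put
$$\Phi(S)=F(S)+J\beta^{2s_1+s_2}.$$
By (6), every regular $\mathbf T$ with promoted set $S$ satisfies
$$U(\mathbf T)\le\beta\big(R_0+\Phi(S)\big)+2M\sigma^8.\tag{7}$$

Conversely, take any set $S$ of items. Give its members their target delays, give the jackpot delay $t_0$, and give everything else delay 1. This policy is regular and earns at least $\beta(R_0+\Phi(S))>\beta R_0$. So optimal policies are regular, and in Version A their delays are at most 3.

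***Step 3 (Counting Promotions).*** A promoted item with target delay $t$ has own term $p_jr_j\beta^t=r\beta^t(1+y_j)$. Its factor in the contribution of a later product is
$$\beta^t(1+\lambda_tq_j)\ \text{ if it does not block},\qquad \beta^t\big(1+\lambda_tq_j-\beta^{1-t}q_j\big)\ \text{ if it blocks}.\tag{8}$$
The divider blocks every promoted probe, with factor $\pi\beta$. Setting all $q_j$ and $y_j$ to zero gives $\Phi(S)=\Phi_0(s_1,s_2)+\tilde O(\sigma^4)$, where
$$\Phi_0=\rho_3(1-\beta^{3s_1})+\pi\beta^{3s_1+1}\big(2+\rho_2(1-\beta^{2s_2})\big)+J\beta^{2s_1+s_2}.$$

Let $\xi=\beta^{3(s_1-K)}$ and $\psi=\xi\beta^{2(s_2-m)}$. The definitions of $\pi,\theta,J$ give
$$\Phi_0=\Phi^*-\theta\Delta,\qquad \Phi^*=\rho_3+\frac\theta3,\qquad \Delta=\frac\xi6+\frac\psi2+\frac13-\xi^{1/6}\psi^{1/2}.$$
By the weighted AM–GM inequality,
$$\Delta-\tfrac16(\sqrt\xi-1)^2=\tfrac13\sqrt\xi+\tfrac12\psi+\tfrac16-\xi^{1/6}\psi^{1/2}\ge0,$$
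$$\Delta-\tfrac16(\sqrt\psi-1)^2=\tfrac16\xi+\tfrac13\psi+\tfrac13\sqrt\psi+\tfrac16-\xi^{1/6}\psi^{1/2}\ge0.$$

Call $S$ *balanced* if $(s_1,s_2)=(K,m)$, in which case $\Delta=0$. Otherwise $\sqrt\xi$ or $\sqrt\psi$ equals $\beta^e$ for some $|e|\ge1$, so $\Delta\ge(1-\beta)^2/6$. Hence
$$\Phi(S)\le\Phi^*-\tilde\Omega(1)\qquad\text{for unbalanced }S.\tag{9}$$

***Step 4 (First-Order Expansion).*** Let $S$ be balanced. For $j\in S$, set $\omega_j=w_i$ if $j$ is the $i$-th promoted pair item, and $\omega_j=v_x$ if $j$ is the $x$-th promoted probe. This is the term of $j$ in $F(S)$ when all $q$ and $y$ vanish. The divider's corresponding term is $2\pi\beta^{3K+1}$.

Summing geometric series gives
$$\sum_{i'>i}w_{i'}+2\pi\beta^{3K+1}+\sum_xv_x=\frac{\rho_3w_i}{r}-\theta_3,\qquad \sum_{x'>x}v_{x'}=\frac{\rho_2v_x}{r}-\theta_2.$$
So the unperturbed terms of $F(S)$ after item $j$ add up to $\rho_t\omega_j/r-\theta_t$, where $t=t_j$.

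Apart from the divider, the only blocking within $F(S)$ is of probes by pair items. Pair item $j$ blocks exactly the promoted probes listed after $(x_j,f_j)$. Let $B_j$ be the sum of their $\omega$-values, and let $B_j=0$ when $j$ is a probe. By (8), the part of $F(S)$ that is linear in $(y_j,q_j)$ equals
$$y_j\omega_j+\lambda_tq_j\Big(\frac{\rho_t\omega_j}{r}-\theta_t\Big)-\beta^{-2}q_jB_j\;=\;Y_j\omega_j-\lambda_t\theta_tq_j-\beta^{-2}q_jB_j.$$

The higher-order terms total $\tilde O(\sigma^8)$, and the jackpot term is the same for all balanced sets. Let $P\subseteq S$ be the promoted pair items. Using $Z_j=\kappa_jq_j$, we obtain
$$\Phi(S)=\Phi^*+\sigma^4\Psi(S)\pm\tilde O(\sigma^8),\tag{10}$$
where
$$\Psi(S)=\sum_{j\in S}\ell_j(\omega_j)-\sum_{j\in P}\frac{q_j}{\sigma^4\beta^2}\Big(B_j-\sum_{x>x_j}v_x\Big).$$

***Step 5 (Reading Off an Assignment).*** Say that $S$ *encodes* a satisfying assignment $z$ if it consists of the probes $(x,z_x)$ and, for each constraint, the two items of the pair used by $z$. Put
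$$\Psi^*=\sum_xv_x^2+\sigma\sum_iw_i^2.$$
We claim that $\Psi(S)=\Psi^*$ if $S$ encodes a satisfying assignment, and that $\Psi(S)\le\Psi^*-\sigma^3$ for every other balanced $S$.

Suppose the $x$-th promoted probe belongs to a variable $x'\ne x$. It loses $(v_x-v_{x'})^2=\tilde\Omega(1)$, while all possible gains over $\Psi^*$ are $\tilde O(\sigma)$. The claim holds in this case.

So assume the promoted probes are $(x,z_x)$, one for each $x$. Then
$$B_j-\sum_{x>x_j}v_x=v_{x_j}\mathbf 1[z_{x_j}>f_j]\qquad(j\in P),$$
and therefore
$$\begin{aligned}\Psi(S)-\Psi^*={}&-\sigma\sum_{j\in P}(\omega_j-w_{2C_j-1})(\omega_j-w_{2C_j})-\sum_{j\in P}\frac{q_jv_{x_j}}{\sigma^4\beta^2}\mathbf 1[z_{x_j}>f_j]\\&+\sigma^2\sum_{j\in P}a_j(\omega_j-\bar w_{C_j})+\sigma^3\Big(\sum_x\deg(x)z_x-\sum_{j\in P}f_j\Big).\end{aligned}$$

Every summand on the first line is nonnegative, because no weight lies strictly between $w_{2C-1}$ and $w_{2C}$. A nonzero summand costs $\tilde\Omega(\sigma)$, which outweighs the second line. We may therefore assume that all of them vanish. Then positions $2C-1$ and $2C$ hold items of constraint $C$, and $z_{x_j}\le f_j$ for all $j\in P$.

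Let $a'_C\le a''_C$ be the pair numbers of those two items, in order. The $\sigma^2$ term equals
$$\frac{\sigma^2}{2}\sum_C(a'_C-a''_C)(w_{2C-1}-w_{2C}).$$
Unless $a'_C=a''_C$ for every $C$, this is $-\tilde\Omega(\sigma^2)$ and outweighs the last term.

In the remaining case, $P$ consists of both items of one allowed pair from each constraint. Each variable $x$ then has exactly $\deg(x)$ items in $P$, so
$$\Psi(S)-\Psi^*=\sigma^3\sum_{j\in P}(z_{x_j}-f_j).$$
The summands are nonpositive integers. They all vanish exactly when $S$ encodes the satisfying assignment $z$. This proves the claim.

Finally, set
$$\tau=\beta\big(R_0+\Phi^*+\sigma^4\Psi^*-\sigma^7/3\big),\qquad \varepsilon_0=\beta\sigma^7/(3\tau).$$
If the 2-CSP is satisfiable, Step 2 and (10) give $\mathrm{OPT}\ge\tau$.

An irregular policy earns at most $\beta R_0<(1-\varepsilon_0)\tau$. By (7), (9), (10), and the claim, a regular policy also earns less than $(1-\varepsilon_0)\tau$ unless its promoted set encodes a satisfying assignment.

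In Version B we have $\tau=\tilde O(1)$, so $1/\varepsilon_0\le\Gamma^{O(1)}$. ∎

### 3.2 Computation and Complexity

We use three known facts.

- **(F1)** 3-coloring of $s$-vertex graphs of maximum degree 4 is NP-hard [15]. Under ETH it has no $2^{o(s)}$ algorithm ([16]; see also [13]).
- **(F2)** Clique, parameterized by the clique size, is W[1]-hard [17].
- **(F3)** Given a graph as in (F1) and an even $k'\ge6$, one can build a 2-CSP that is satisfiable exactly when the graph is 3-colorable. It has at most $3k'/2$ constraints and domain size $n=2^{O((1+s/k')\log k')}$, and it is built in time $\mathrm{poly}(s,k',n)$ [13, Theorems 3.1 and 4.1].

*Proof of Theorem 1.* (a) Write 3-coloring as a 2-CSP with $n=3$ and $k=O(s)$. Version A gives a market with $M=O(s)$ and $N=\mathrm{poly}(s)$, and an optimal policy decides colorability. Now apply (F1).

(b) Finding a clique of size $d$ in an $n$-vertex graph is a 2-CSP with $k=\binom d2$. Running an FPTAS on Version B with accuracy $\varepsilon_0$ would solve it in time $2^{O(d^2)}n^{O(1)}$. By (F2), this implies FPT = W[1].

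For the last claim, apply (F3) with $k'=\Theta(\sqrt{s\log s})$. Then $k$ and $\log n$ are both $O(\sqrt{s\log s})$. In Version B, so are $\log N$ and $\log(1/\varepsilon_0)$. Choose $\varepsilon\le\varepsilon_0$ with $\log(1/\varepsilon)=\Theta(\sqrt{s\log s})$. The hypothesized algorithm would decide 3-colorability in time
$$2^{\,O(\sqrt{s\log s})\,\cdot\, o(\sqrt{s\log s}/\log s)}=2^{o(s)},$$
contradicting (F1). ∎

## 4 Approximating the Optimal Platform Policy

The hard markets above make $\Theta(k)$ promotions interact. We now show that, at accuracy $\varepsilon$, it is enough to track $O(\log(1/\varepsilon))$ lengthened delays at a time.

### 4.1 Obstructions

An *option* is a pair $o=(j,T)$, with index $g(o)=G_j(T)$. Order the options by decreasing index, then by product number, then by decreasing delay. A policy chooses one option for each product, and the chosen options appear in the seller's order. The last option of product $j$ is $(j,1)$.

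For an option $o$ of a product other than $i$, define
$$D_i(T,o)=\begin{cases}p_i\beta^T+(1-p_i)\beta\,\mathbf 1[b_i\le g(o)]&\text{if }(i,T)\text{ precedes }o,\\1&\text{otherwise.}\end{cases}$$
This is the factor of $i$ in (2), and it is nonincreasing in $T$.

Call $i$ *raised* if $T_i\ge2$. A raised product $i$ *obstructs* a chosen option $o$ if $(i,T_i)$ precedes $o$ and at least one of the following holds:

- $(i,1)$ follows $o$;
- $b_i>g(o)$.

In either case, $D_i(T_i,o)\le\beta D_i(1,o)$. Let $\nu_j$ be the number of products that obstruct $(j,T_j)$, and put $\mu=(1+1/\beta)/2>1$.

**Lemma 6.** *Every policy satisfies $\sum_j\mu^{\nu_j}u_j(\mathbf T)\le2\,\mathrm{OPT}$.*

*Proof.* Reset each delay to 1 independently with probability $1/2$. Condition on $j$ not being reset. The factor of each $i\neq j$ then has expectation $\big(D_i(T_i,o)+D_i(1,o)\big)/2$, where $o=(j,T_j)$. This is at least $D_i(T_i,o)$, and at least $\mu D_i(T_i,o)$ if $i$ obstructs $o$.

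By independence, the expected new contribution of $j$ is at least $\mu^{\nu_j}u_j(\mathbf T)/2$. The expected new revenue is at most OPT. ∎

### 4.2 The Algorithm

*Proof of Theorem 2.* Assume $\mathrm{OPT}>0$, since otherwise every policy is optimal.

***Step 1 (Bounding the Delays).*** By (1), the condition $G_j(T)\ge0$ says that $\delta^T$ is at most a certain rational of $O(N)$ bits. If it holds for some $T$, it therefore holds for some $T=O(N)$.

Give one such product that delay, and give all others delay 1. The first product explored contributes at least $2^{-O(N)}$, so $\mathrm{OPT}\ge2^{-O(N)}$.

A product with delay above $L$ contributes at most $2^{O(N)}\beta^L$. We can thus choose $L=O(N+\log(1/\varepsilon))$ so that, under any policy, such products contribute at most $\varepsilon\,\mathrm{OPT}/3$ in total.

***Step 2 (A Sparse Policy).*** Let $H=\lceil\log_\mu(6/\varepsilon)\rceil$, and take a policy earning at least $(1-\varepsilon/3)\mathrm{OPT}$. Let $I$ be the set of products with $T_j\le L$ and $\nu_j\le H$. By Step 1 and Lemma 6, the products in $I$ contribute at least $(1-\varepsilon)\mathrm{OPT}$.

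Reset every delay outside $I$ to 1, and call the result $\mathbf T'$. By Lemma 3, the contributions from $I$ do not fall. No new obstruction is created, and every raised product now lies in $I$.

Let $o^*$ be the last chosen option among the products in $I$. The policy $\mathbf T'$ has two properties.

- **(P1)** At most $H+1$ raised products have $b_i>g(o^*)$. Indeed, each of them either owns $o^*$ or obstructs it.
- **(P2)** At any cut in the order of options, at most $H+1$ products have their chosen option before the cut and their delay-1 option after it. Indeed, these products are raised, and the last of their chosen options is obstructed by all the others.

***Step 3 (Dynamic Programming).*** Keep only the options with delay at most $L$. Enumerate $o^*$, and let $\mathcal B=\{i:b_i>g(o^*)\}$. Enumerate a set of at most $H+1$ raised products in $\mathcal B$, together with their delays. This gives $(ML)^{O(H)}$ guesses, each of which fixes every delay in $\mathcal B$.

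For each guess, we maximize the total contribution of the chosen options up to and including $o^*$. A product outside $\mathcal B$ blocks none of these options. For $o=(j,T)$, define
$$\hat a(o)=\mathbf 1[g(o)\ge0]\,p_jr_j\beta^T\prod_{i\in\mathcal B\setminus\{j\}}D_i(T_i,o),\qquad \hat d(o)=\begin{cases}1&j\in\mathcal B,\\p_j\beta^T+(1-p_j)\beta&j\notin\mathcal B.\end{cases}$$
The objective is the sum, over chosen options $o$ up to $o^*$, of $\hat a(o)$ times the product of $\hat d$ over the earlier chosen options.

Scan the options in order. The state is the set $Q$ of products outside $\mathcal B$ that have been chosen but whose delay-1 option has not yet been scanned. Initially $Q=\varnothing$. At option $(j,T)$:

- If $j\in\mathcal B$, choose the option exactly when $T$ is the guessed delay.
- If $j\notin\mathcal B$ and $T\ge2$, we may skip the option. If $j\notin Q$ and $|Q|\le H$, we may instead choose it and add $j$ to $Q$.
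- If $j\notin\mathcal B$ and $T=1$, choose the option if $j\notin Q$. Otherwise skip it and remove $j$ from $Q$.

Let $V$ be the optimal value from the next position and the resulting state, with $V=0$ after $o^*$. Skipping is worth $V$, and choosing is worth $\hat a(o)+\hat d(o)V$. Since $\hat d\ge0$, backward induction finds the optimum.

Give delay 1 to any product outside $\mathcal B$ that remains unchosen. Its option lies after $o^*$, so the resulting policy earns at least the computed value. By (P1) and (P2), $\mathbf T'$ is feasible for one of the guesses, and its objective value is at least $(1-\varepsilon)\mathrm{OPT}$.

There are $M^{O(H)}$ states per position, and all numbers have $\mathrm{poly}(N,L)$ bits. The total time is $(ML)^{O(H)}\mathrm{poly}(N,L)=(N/\varepsilon)^{O(\log(1/\varepsilon))}$. ∎

## 5 Discussion

The seller's side of this game is solved by sorting. The platform's side can express arbitrary binary constraints. When the platform is the more patient player, our bounds determine the exponent of the best approximation scheme up to a $\log\log(1/\varepsilon)$ factor, assuming ETH. That factor is inherited from the lower bound for sparse 2-CSPs, where removing it is posed as an open question in [13].

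Our hard markets are finely tuned and use positive bad rewards. We leave open the complexity when all bad rewards are zero. We also leave open whether an FPTAS exists when $\beta\le\delta$; in that regime we prove only exact hardness and Theorem 2. Finally, the exponent in Theorem 2 grows as $\beta$ approaches 1, so the theorem does not give a polynomial-time scheme when $\beta$ is part of the input.

## References

[1] G. Seo, X. Wang, D. C. Parkes. Understanding strategic platform entry and seller exploration: A Stackelberg model. WWW 2026. arXiv:2603.14206.

[2] F. Zhu, Q. Liu. Competing with complementors: An empirical look at Amazon.com. *Strategic Management Journal*, 2018.

[3] W. Wen, F. Zhu. Threat of platform-owner entry and complementor responses: Evidence from the mobile app market. *Strategic Management Journal*, 2019.

[4] J. C. Gittins. Bandit processes and dynamic allocation indices. *JRSS B*, 1979.

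[5] M. L. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

[6] M. Hoefer, C. Schecker, K. Schewior. Designing exploration contracts. arXiv:2403.02317.

[7] T. Ezra, M. Feldman, M. Schlesinger. Contract design for sequential actions. arXiv:2403.09545.

[8] S. Chawla, D. Christou, T. Dang, Z. Huang. Pricing Pandora's boxes: Revenue maximization in sequential information acquisition. arXiv:2607.23359.

[9] R. Bowers, M. Garbea, E. Pountourakis, S. Taggart. Polynomial-time approximation schemes via utility alignment: Unit-demand pricing and more. arXiv:2506.20030.

[10] X. Chen, I. Diakonikolas, D. Paparas, X. Sun, M. Yannakakis. The complexity of optimal multidimensional pricing. SODA 2014.

[11] A. Khodabakhsh, E. Pountourakis, S. Taggart. Simple delegated choice. arXiv:2406.16343.

[12] D. Marx. Can you beat treewidth? *Theory of Computing*, 2010.

[13] Karthik C. S., D. Marx, M. Pilipczuk, U. Souza. Conditional lower bounds for sparse parameterized 2-CSP: A streamlined proof. arXiv:2311.05913.

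[14] A. Chakrabarti, C. Chekuri, A. Gupta, A. Kumar. Approximation algorithms for the unsplittable flow problem. *Algorithmica*, 2007.

[15] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1976.

[16] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

[17] R. G. Downey, M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 1995.

## A Deferred Analysis for Section 2

*Proof of Proposition 4.* Take a large integer $t$. Let $p_1=p_2=1$, $b_1=b_2=0$, and
$$r_1=8/\delta,\quad c_1=r_1(1+\delta/2),\qquad r_2=\delta^{1-t},\quad c_2=r_2(A_{t-1}+A_t)/2.$$
Under delays $(1,t)$ with no fee, only product 2 is explored. Hence $\mathrm{OPT}\ge\beta^t\delta^{1-t}$, which tends to infinity with $t$.

Under a global policy $(T,\alpha)$, product $j$ has index $(1-\alpha)r_j-c_j/A_T$. The index of product 2 is at most $r_2(1-A_{t-1}/A_\infty)=1$.

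If product 2 is explored, then $(1-\alpha)A_T>A_{t-1}$. This forces $T\ge t$ and $\alpha<\delta^{t-1}$. For large $t$, product 1 then has index at least $2-r_1\delta^{t-1}>1$, so it occupies the seller for the first $T$ periods.

The normalized revenue from product 2 is therefore at most
$$\beta^Tr_2(\alpha+\beta^T)\le1+\beta^{2t}\delta^{1-t}.$$
Product 1 yields at most $r_1$ under any policy. The ratio of global revenue to OPT is thus at most $(r_1+1)\beta^{-t}\delta^{t-1}+\beta^t$, which tends to zero as $t\to\infty$. ∎
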